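# Maximum Likelihood Estimation of a Marginal Distribution with Direct and Auxiliary Data: Sharp Error Bounds in the Presence of Ties

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the nonparametric maximum likelihood estimator of a marginal distribution, based on $n$ paired observations and unpaired observations on each of the two components. Arbitrary ties are allowed. The marginal estimator is unique, but it can be inconsistent. For any positive limiting proportions of the three samples, we find its largest asymptotic error in the probability of an event, over all distributions. This error is $1/6$ for equal sample sizes, and its supremum over the proportions is $1/4$. For samples of comparable size we prove three further results. Over $k\times l$ contingency tables with $k,l\ge2$, the largest mean absolute error has the exact order
$$n^{-1/2}+\min\left\{1,\ \frac{\max(k,l)}{n},\ \sqrt{\frac{\min(k,l)}{n}}\right\}.$$
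For a fixed distribution, both marginals are estimated consistently if and only if one variable is discrete, or each variable falls on an atom exactly when the other does. Finally, if the auxiliary variable has no atoms and the variable of interest is rounded to a grid with order $n$ cells, then the derived kernel estimator is inconsistent for every non-uniform continuous density on the unit cube.

## 1 Introduction

Recorded measurements usually contain ties. A concentration below the detection limit is entered as zero, and the length of a footprint is noted to the nearest millimetre. A categorical variable may have a few common levels and many rare ones. When two such variables are observed together on some subjects and separately on others, some unpaired values coincide with paired ones while the rest do not.

Sengupta, Bandyopadhyay and Bose (2009) derived the nonparametric maximum likelihood estimator (NPMLE) from paired and unpaired data, assuming that no such coincidence occurs. Its marginals are then weighted averages of empirical distributions, and so are unbiased. Their Theorem 3(ii) shows, for normal populations and kernels, that the weights are inefficient for density estimation. We ask how far their assumption can be relaxed, and how large the loss can become without it.

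For categorical data the NPMLE is the usual estimator for a contingency table with supplemental margins (Chen and Fienberg, 1974; Fuchs, 1982; Little and Rubin, 1987). Its classical theory keeps the table fixed. Efficient estimators of other kinds were constructed by Bickel, Ritov and Wellner (1991) for known marginals, and by Berrett (2024) for sampled marginals. Liu et al. (2024) bounded the error of raking to known marginals, for sample sizes at least cubic in the number of categories. Zou et al. (2026) proved consistency of a likelihood estimator based on Gaussian mixtures, for smooth densities and data missing at random.

The closest negative results concern censored continuous data. Tsai, Leurgans and Crowley (1986) showed that the bivariate NPMLE can be inconsistent, and Maathuis and Wellner (2008) found its limit for interval censoring with continuous marks. The standard remedy is to group the data (van der Laan, 1996). In our problem the marginal estimators are consistent for continuous data, and it is the ties that cause the failure. The failure also differs from that in Robins and Ritov (1997), since missingness here is unrelated to the measurements. Jiao et al. (2017) determined the maximal risk of maximum likelihood for nonlinear functionals on large alphabets. We are not aware of a corresponding result for incomplete tables.

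Formally, let $(X,Y)$ have an arbitrary distribution $P$ on $R^p\times R^p$, with marginals $P_X$ and $P_Y$. The data consist of three independent, nonempty random samples:

(i) $n$ pairs $(X_1,Y_1),\dots,(X_n,Y_n)$ from $P$;

(ii) $n_X$ observations $X_{n+1},\dots,X_{n+n_X}$ from $P_X$;

(iii) $n_Y$ observations $Y_{n+1},\dots,Y_{n+n_Y}$ from $P_Y$.

Write
$$N=n+n_X+n_Y,\qquad \lambda=n/N,\qquad \lambda_X=n_X/N,\qquad \lambda_Y=n_Y/N .$$
In every limit statement, $n\to\infty$ and these proportions tend to positive limits, denoted by the same letters.

Section 2 describes the NPMLE under arbitrary ties and gives its exact worst case. Section 3 gives its maximal risk for every table size and characterizes consistency. Section 4 treats density estimation, and Section 5 discusses the scope of the results. Proofs are collected in the Appendix.

## 2 Estimation of the distribution from tied data

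### 2.1 The NPMLE

We call the values of $X$ rows, the values of $Y$ columns, and the points $(x,y)$ cells. Let $C_{xy}$ be the number of pairs in cell $(x,y)$. Let $A_x$ and $B_y$ be the numbers of unpaired observations in row $x$ and column $y$. A dot in a subscript denotes a marginal total. An NPMLE $\hat P$ maximizes
$$\mathcal L(\Pi)=\prod_{x,y}\Pi\{(x,y)\}^{C_{xy}}\prod_x\Pi_X\{x\}^{A_x}\prod_y\Pi_Y\{y\}^{B_y} \tag{2.1}$$
over all probability distributions $\Pi$.

**Theorem 1** *An NPMLE exists. Every NPMLE is supported on the observed rows and columns, and all NPMLEs have the same marginals. For $M=N\hat P$, there are numbers $\tau\in[\lambda_X,1-\lambda_Y]$, $s_x\in[0,\tau]$ and $t_y\in[0,1-\tau]$ such that*
$$A_x=s_xM_{x\cdot},\qquad B_y=t_yM_{\cdot y},\qquad C_{xy}=(1-s_x-t_y)M_{xy}. \tag{2.2}$$
*With $G=1/(1-\tau)$, every column satisfies*
$$\max\{B_y+C_{\cdot y},\,GB_y\}\ \le\ M_{\cdot y}\ \le\ GB_y+\sum_{x:\,C_{xy}>0}C_{xy}\min\left\{G,\ 1+\frac{A_x}{C_{x\cdot}}\right\}. \tag{2.3}$$

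**Corollary 1** *If all observed values of $X$ are distinct, then $M_{\cdot y}=\max\{B_y+C_{\cdot y},GB_y\}$, where $G$ makes these numbers sum to $N$.*

**Remark 1** If the values of $Y$ are also distinct, then $G=(n_X+n_Y)/n_Y$, which recovers the weights of Sengupta et al. (2009). Suppose instead that the sample sizes are equal, $X$ has no atoms, and $Y$ has a single atom, of probability $1/2$. In the limit, $\max(2,G)+1+G=6$. Hence $G\to5/2$, and the estimated probability of the atom tends to $5/12$.

### 2.2 The largest possible error

For $0\le\theta\le1$, define
$$b(\theta)=\min\left\{\lambda_X\theta,\ \ (1-\lambda_Y)\theta(1-\theta),\ \ \frac{\lambda\theta(1-\theta)}{\lambda_Y+\lambda(1-\theta)}\right\},\qquad b^*=\max_\theta b(\theta). \tag{2.4}$$

**Theorem 2** *(i) For any sample sizes, any $P$, and any Borel set $S$ with $P_Y(S)=\theta$,*
$$\theta-b(\theta)-\Delta\ \le\ \hat P_Y(S)\ \le\ \theta+b(1-\theta)+\Delta,$$
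*where $\Delta\ge0$ is a random variable with $E\Delta^2\le 3/n+1/n_Y$.*

*(ii) Fix $\theta\in(0,1)$. Let $(X,Y)$ equal $(U,0)$ with probability $\theta$, and $(0,U)$ otherwise. Here $U$ is independent of this choice, and either has no atoms or is uniform on $k_n$ nonzero points with $k_n/n\to\infty$. Then $\hat P_Y\{0\}\to\theta-b(\theta)$ in probability.*

Taking complements in (ii) shows that both bounds in (i) are asymptotically attained.

**Remark 2** For equal sample sizes, $b^*=b(1/2)=1/6$. Thus an event of probability $1/2$, whose occurrence is directly observed in two thirds of the records, can have an estimated probability tending to $1/3$. In general $b^*\le(1-\lambda_Y)/4$, and $b^*\to1/4$ as $\lambda_X\to1$ and $\lambda_Y/\lambda\to0$. Also $b(\theta)\le\theta(1-\theta)$, so any limit of the estimator lies in $[\theta^2,\,2\theta-\theta^2]$.

## 3 Large sample results

Define the maximal risk
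$$R(k,l)=\sup E\,|\hat P_Y(S)-P_Y(S)|.$$
The supremum is over all sets $S$ and all $P$ under which $X$ takes at most $k$ values and $Y$ at most $l$ values. There is no restriction on the cell probabilities. We write $k\vee l$ and $k\wedge l$ for the maximum and minimum.

**Theorem 3** *(i) Suppose $\min(\lambda,\lambda_X,\lambda_Y)\ge\eta>0$. There are positive constants $c_1,c_2$, depending only on $\eta$, such that for all $n$ and all $k,l\ge2$,*
$$c_1\rho\le R(k,l)\le c_2\rho,\qquad \rho=\frac1{\sqrt n}+\min\left\{1,\ \frac{k\vee l}{n},\ \sqrt{\frac{k\wedge l}{n}}\right\}.$$

*(ii) If $(k\wedge l)/n\to\infty$, then $R(k,l)\to b^*$.*

The sample proportion, which ignores $X$, has error $O(n^{-1/2})$ for every table. The NPMLE has this rate uniformly if and only if $\min\{(k\vee l)/\sqrt n,\ k\wedge l\}$ stays bounded. It is uniformly consistent if and only if $k\wedge l=o(n)$. For $l\le n$, the bound $\rho$ stops growing with the number of auxiliary categories once $k$ reaches $\sqrt{nl}$.

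Next, fix $P$, and let $\mathcal A_X$ and $\mathcal A_Y$ be the sets of atoms of its marginals.

**Theorem 4** *The estimators $\hat P_X$ and $\hat P_Y$ both converge weakly, in probability, to $P_X$ and $P_Y$ if and only if at least one of the following holds:*

*(a) $P(X\in\mathcal A_X)=1$;*

*(b) $P(Y\in\mathcal A_Y)=1$;*

*(c) the events $\{X\in\mathcal A_X\}$ and $\{Y\in\mathcal A_Y\}$ coincide almost surely.*

Distributions with densities satisfy (c), since both events are then empty.

## 4 Application in density estimation

The kernel estimator derived from the NPMLE is
$$\hat f_Y(y)=\int h^{-p}K\{(y-z)/h\}\,d\hat P_Y(z),$$
where $K$ is a probability density on $R^p$. It can be made inconsistent by rounding errors much smaller than the bandwidth.

For $d\ge0$ and $\gamma\ge1$, let
$$\Psi(d,\gamma)=E\max\{U+V,\ \gamma V\},$$
where $U$ and $V$ are independent Poisson variables with means $\lambda d$ and $\lambda_Yd$.

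**Theorem 5** *Suppose $X$ has no atoms and $Y$ has a continuous density $f$ on $[0,1]^p$. Their dependence is arbitrary. Divide the cube into $l$ equal subcubes, with $N/l\to\nu\in(0,\infty)$, and replace every observed $Y$ by the centre of its subcube.*

*(i) There is a unique $G^*>1$ for which $f^*(y)=\Psi(\nu f(y),G^*)/\nu$ is a density. The estimator $\hat P_Y$ converges weakly, in probability, to the distribution with density $f^*$.*

*(ii) On $\{f>0\}$, the ratio $f^*/f$ is a strictly decreasing function of $f$. Hence $f^*\ne f$ unless $f$ is uniform.*

*(iii) For any bandwidths $h\to0$,*
$$\int|\hat f_Y-f|\ \ge\ \int|f^*-f|-o_P(1).$$

The NPMLE therefore moves mass from regions of high density to regions of low density. The rounding error is of order $n^{-1/p}$, which is $o(h)$ under the usual condition $nh^p\to\infty$.

## 5 Discussion

Mass placed where an unpaired row meets an unpaired column raises two factors of the likelihood at once. Without ties, this reweights the samples equally in all regions, and the marginal estimators lose only efficiency. With ties, the reweighting depends on how often a value is repeated, which produces bias. Inequality (2.3) limits this bias for every table.

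These results concern maximum likelihood itself and do not imply that auxiliary data are harmful when used in other ways. In particular, they do not apply to the modified estimators (2.20) and (2.21) of Sengupta et al. (2009), and they give a further reason for departing from the NPMLE.

Two questions remain open. We have found the order of $R(k,l)$ for all table sizes, but its exact constant only when $(k\wedge l)/n\to\infty$. We have also not determined the worst case when there are more than two groups of variables.

## Appendix

The notation $a\lesssim b$ means $a\le cb$, where $c$ depends only on a lower bound $\eta$ for the three proportions. Statements about columns have symmetric versions for rows.

We use two standard facts. First, if a function of $N$ independent records changes by at most $c$ when one record is changed, its variance is at most $c^2N$ (Boucheron, Lugosi and Massart, 2013, Chapter 3). Second, if $W\ge0$ has mean $\mu>0$, then
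$$E(\sqrt W-\sqrt\mu)^2\le\min\{2\mu,\ \mathrm{var}(W)/\mu\}. \tag{A.1}$$

**Proof of Theorem 1 and Corollary 1.** We start from the usual directional derivative argument (Lindsay, 1983; Gentleman and Geyer, 1994). Merging the unobserved rows into one, and likewise the columns, makes (2.1) a continuous function on a finite simplex. Its maximum is therefore attained and positive.

For a maximizer $M/N$, put $s_x=A_x/M_{x\cdot}$, $t_y=B_y/M_{\cdot y}$ and $r_{xy}=C_{xy}/M_{xy}$. A ratio is taken as zero when its numerator is zero. The derivative of $\log\mathcal L$ towards the point mass at $(x,y)$ is $N(r_{xy}+s_x+t_y-1)$. Thus $r+s+t\le1$ everywhere. Since $\int(r+s+t)\,dM=N$, equality holds $M$-almost everywhere. This proves (2.2).

Take $\tau=\max_xs_x$, so that $t_y\le1-\tau$. Summing the first two equations of (2.2) gives $\lambda_X\le\tau\le1-\lambda_Y$. On unobserved rows and columns $r+s+t<1$, so these carry no mass. Moreover,
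$$C_{xy}=0,\ M_{xy}>0\quad\Longrightarrow\quad s_x=\tau,\ t_y=1-\tau. \tag{A.2}$$

By strict concavity of the logarithm, each probability having a positive exponent in (2.1) is the same for all maximizers. Hence $s$ and $t$ are unique, and so is $M_{\cdot y}$ when $B_y>0$. When $B_y=0$, we have $M_{\cdot y}=\sum_xC_{xy}/(1-s_x)$. The marginals are therefore unique.

Equations (2.2) give
$$M_{\cdot y}=B_y+C_{\cdot y}+\sum_xs_xM_{xy}. \tag{A.3}$$
Together with $t_y\le1/G$, this proves the lower bound in (2.3). Next, $(1-s_x)M_{xy}=C_{xy}+t_yM_{xy}$, so
$$M_{xy}\le \frac{C_{xy}}{1-s_x}+Gt_yM_{xy}.$$
The row version of (A.3) gives $s_x\le A_x/(A_x+C_{x\cdot})$. Thus $1/(1-s_x)\le\min\{G,1+A_x/C_{x\cdot}\}$ whenever $C_{x\cdot}>0$. Summing over $x$ proves the upper bound.

Finally, (A.2) and (A.3) imply that every column satisfies
$$t_y=1-\tau\ \text{ and }\ M_{\cdot y}=GB_y,\qquad\text{or}\qquad M_{\cdot y}\le B_y+C_{\cdot y}+\sum_{x:\,C_{xy}>0}A_x. \tag{A.4}$$
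If the values of $X$ are distinct, the last sum vanishes. Together with the lower bound in (2.3), this proves the corollary. □

We next introduce a distribution for comparison. Let $Q(\cdot\mid x)$ be the true conditional distribution of $Y$. Let $\tilde P$ give row $x$ the mass $(A_x+C_{x\cdot})/(n+n_X)$. Within that row, distribute the mass according to $C_{xy}/C_{x\cdot}$ if $C_{x\cdot}>0$, and according to $Q(\cdot\mid x)$ otherwise. This extends to tied data the estimator in Theorem 5(i) of Sengupta et al. (2009).

**Lemma 1** *If $P_Y(S)=\theta$, then $\tilde P_Y(S)$ has mean $\theta$ and variance at most $2\theta(1-\theta)/n$.*

**Proof.** Put $q(x)=Q(S\mid x)$, $\alpha=n_X/n$ and $w_i=1+A_{X_i}/C_{X_i\cdot}$ for $i\le n$. Then
$$(n+n_X)\tilde P_Y(S)=\sum_{i=1}^{n+n_X}q(X_i)+\sum_{i=1}^nw_i\{I(Y_i\in S)-q(X_i)\}.$$
Given all values of $X$, the terms of the second sum are independent and centred.

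Condition on $X_i=x$, and put $\pi=P_X\{x\}$. If $\pi=0$, then $w_i=1$. Otherwise $A_x\sim\mathrm{Bin}(n_X,\pi)$ and $C_{x\cdot}\sim1+\mathrm{Bin}(n-1,\pi)$ are independent. Summing the binomial probabilities gives
$$E\frac1{C_{x\cdot}}\le\frac1{n\pi},\qquad E\frac1{C_{x\cdot}^2}\le E\frac2{C_{x\cdot}(C_{x\cdot}+1)}\le\frac2{n^2\pi^2}.$$
As $EA_x^2\le n_X\pi+n_X^2\pi^2$ and $C_{x\cdot}\ge1$, we obtain $E(w_i^2\mid X_i)\le1+3\alpha+2\alpha^2\le2(1+\alpha)^2$. The variance of $\tilde P_Y(S)$ is therefore at most
$$\frac{\mathrm{var}\,q(X)}{n+n_X}+\frac2nE[q(X)\{1-q(X)\}]\le\frac{2\theta(1-\theta)}n.\qquad\square$$

**Proof of Theorem 2.** (i) Write $\hat\theta=\hat P_Y(S)$. Let $\theta_1$ and $\theta_2$ be the proportions of paired and of unpaired values of $Y$ lying in $S$, and let $\theta_3=\tilde P_Y(S)$. Put
$$z=\min_j\theta_j,\qquad\Delta=2\max_j|\theta_j-\theta|.$$
Lemma 1 gives $E\Delta^2\le3/n+1/n_Y$.

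Sum the lower bound in (2.3) over $S$, and the upper bound over its complement. This yields
$$\hat\theta\ge z\max\{1-\lambda_X,\,G\lambda_Y\},\qquad 1-\hat\theta\le(1-z)\left[G\lambda_Y+\min\{G\lambda,\,1-\lambda_Y\}\right]. \tag{A.5}$$
Eliminating $G$, once for each term of the minimum, gives
$$\hat\theta\ge g(z):=\max\left\{(1-\lambda_X)z,\ \ z-(1-\lambda_Y)z(1-z),\ \ \frac{\lambda_Yz}{\lambda_Y+\lambda(1-z)}\right\}=z-b(z).$$
The function $g$ is convex and nondecreasing, with $g(1)=1$ and $g(z)\ge z^2$. All its slopes are therefore at most 2. Hence $\hat\theta\ge g(\theta)-\Delta$. Applying this to the complement of $S$ gives the other bound.

(ii) Now let $\hat\theta=\hat P_Y\{0\}$. The expected number of nonzero observations that are tied with another observation of the same variable is $o(n)$. Since $G\le1/\lambda_Y$, (A.4) gives
$$\hat\theta\le\theta\max\{1-\lambda_X,\,G\lambda_Y\}+o_P(1).$$
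By the row version of (A.4), either $s_0=\tau$ or $s_0\ge\lambda_X/(\lambda+\lambda_X)-o_P(1)$. Thus
$$\lambda/(1-s_0)\ge\min\{G\lambda,\,1-\lambda_Y\}-o_P(1).$$
A nonzero column containing just one observation has $M$-mass at least $G$ if that observation is unpaired, and $1/(1-s_0)$ if it is paired. Consequently,
$$1-\hat\theta\ge(1-\theta)\left[G\lambda_Y+\min\{G\lambda,\,1-\lambda_Y\}\right]-o_P(1).$$
We have obtained (A.5) with $z=\theta$ and the inequalities reversed, up to $o_P(1)$. Whichever terms attain the maximum and the minimum, the same elimination bounds $\hat\theta$ above by one of the three terms of $g(\theta)$, plus $o_P(1)$. Part (i) completes the proof. □

The remaining upper bounds need a stability property. On a countable table, call $(M,s,t)$ a *solution* for nonnegative real counts $(A,B,C)$ if $M$ is a finite measure, $s_x,t_y\ge0$, $s_x+t_y\le1$, and (2.2) holds. Write $|M|$ for the total mass.

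**Lemma 2** *Let $(M,s,t)$ and $(\tilde M,\tilde s,\tilde t)$ be solutions for $(A,B,C)$ and $(\tilde A,\tilde B,C)$. Put*
$$D=\sum_x\left(A_x^{1/2}-\tilde A_x^{1/2}\right)^2+\sum_y\left(B_y^{1/2}-\tilde B_y^{1/2}\right)^2.$$
*Then*
$$\sum_x\tilde s_x|M_{x\cdot}-\tilde M_{x\cdot}|+\sum_y\tilde t_y|M_{\cdot y}-\tilde M_{\cdot y}|+\sum_{x,y}(1-\tilde s_x-\tilde t_y)|M_{xy}-\tilde M_{xy}|\le\{8(|M|+|\tilde M|)D\}^{1/2}.$$

**Proof.** Let $r$ range over rows, columns and cells, with respective weights $\omega_r=s_x$, $t_y$ and $1-s_x-t_y$. The counts are $a_r=\omega_rM_r$ and $\tilde a_r=\tilde\omega_r\tilde M_r$. Put $\xi_r=(\tilde\omega_rM_r)^{1/2}$ and $\zeta_r=(\omega_r\tilde M_r)^{1/2}$.

The three weights attached to any cell sum to one. Hence $\sum\xi_r^2=|M|=\sum a_r$ and $\sum\zeta_r^2=|\tilde M|=\sum\tilde a_r$. Since $\xi_r\zeta_r=(a_r\tilde a_r)^{1/2}$,
$$\sum_r(\xi_r-\zeta_r)^2=\sum_r(a_r^{1/2}-\tilde a_r^{1/2})^2=D.$$
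The number $(a_r\tilde a_r)^{1/4}$ lies between $\xi_r$ and $\zeta_r$, and also between $a_r^{1/2}$ and $\tilde a_r^{1/2}$. Therefore $\sum(\xi_r-\tilde a_r^{1/2})^2\le4D$. The quantity to be bounded is $\sum|\xi_r^2-\tilde a_r|$, so the Cauchy–Schwarz inequality finishes the proof. □

**Lemma 3** *Let $Y$ be discrete with probabilities $q_y$, and let $X$ be arbitrary. Put $\kappa=\sum_y\min(q_y,1/n)$. For every Borel set $S$,*
$$E|\hat P_X(S)-P_X(S)|+E|\hat P_Y(S)-P_Y(S)|\lesssim n^{-1/2}+\kappa^{1/2}.$$

**Proof.** Use the table formed by the observed rows and all atoms of $Y$. Take
$$\tilde M=N\tilde P,\qquad\tilde t_y=\lambda_Y,\qquad\tilde s_x=(1-\lambda_Y)\frac{A_x}{A_x+C_{x\cdot}}.$$
Substitution shows that this is a solution with $\tilde A=A$ and $\tilde B_y=n_Y\tilde P_Y\{y\}$. By Lemma 1, both $B_y$ and $\tilde B_y$ have mean $n_Yq_y$ and variance $\lesssim nq_y$. Thus $ED\lesssim n\kappa$ by (A.1).

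The left side of the inequality in Lemma 2 is at least
$$(1-\lambda_Y)\sum_x|M_{x\cdot}-\tilde M_{x\cdot}|+\lambda_Y\sum_y|M_{\cdot y}-\tilde M_{\cdot y}|.$$
Hence each marginal of $\hat P$ is within expected total variation distance $\lesssim\kappa^{1/2}$ of the corresponding marginal of $\tilde P$. Finally, $\tilde P_X$ is an empirical distribution, and Lemma 1 applies to $\tilde P_Y$. □

**Proof of Theorem 3.** Part (ii) follows from Theorem 2, taking $\theta$ to maximize $b$ and $k_n=(k\wedge l)-1$. We prove (i).

*Upper bound.* Clearly $R\le1$. Lemma 3 and its symmetric version give $R\lesssim\{(k\wedge l)/n\}^{1/2}$. It remains to show that $R\lesssim n^{-1/2}+(k+l)/n$.

We expand around the efficient influence function (compare Bickel et al., 1991, and Berrett, 2024). Put $\phi(y)=I(y\in S)-P_Y(S)$, and solve
$$(\lambda+\lambda_X)e_1(X)+\lambda_YE\{e_2(Y)\mid X\}=E\{\phi(Y)\mid X\},$$
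$$(\lambda+\lambda_Y)e_2(Y)+\lambda_XE\{e_1(X)\mid Y\}=\phi(Y).$$
Substituting one equation into the other gives a contraction in the supremum norm, with factor
$$\frac{\lambda_X\lambda_Y}{(\lambda+\lambda_X)(\lambda+\lambda_Y)}\le1-\eta.$$
So a solution exists with $|e_1|,|e_2|\lesssim1$. Define $e(x,y)$ by $\lambda e+\lambda_Xe_1+\lambda_Ye_2=\phi$. Then $E(e\mid X)=e_1$ and $E(e\mid Y)=e_2$, and all three functions have mean zero.

Put $u_x=s_x-\lambda_X$ and $v_y=t_y-\lambda_Y$. Equations (2.2) become
$$\lambda M_{xy}=C_{xy}+(u_x+v_y)M_{xy},\quad\lambda_XM_{x\cdot}=A_x-u_xM_{x\cdot},\quad\lambda_YM_{\cdot y}=B_y-v_yM_{\cdot y}. \tag{A.6}$$
It follows that
$$N\{\hat P_Y(S)-P_Y(S)\}=\sum_{x,y}C_{xy}e+\sum_xA_xe_1+\sum_yB_ye_2+\sum_{x,y}M_{xy}\{u_x(e-e_1)+v_y(e-e_2)\}. \tag{A.7}$$
The first three sums have mean zero and variance $\lesssim n$. To bound the last, let
$$H=\frac1{\lambda_X}\sum_xM_{x\cdot}u_x^2+\frac1{\lambda_Y}\sum_yM_{\cdot y}v_y^2+\frac1\lambda\sum_{x,y}M_{xy}(u_x+v_y)^2.$$
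By (A.6),
$$H=\sum_xu_x\left(\frac{A_x}{\lambda_X}-\frac{C_{x\cdot}}\lambda\right)+\sum_yv_y\left(\frac{B_y}{\lambda_Y}-\frac{C_{\cdot y}}\lambda\right).$$
Apply the Cauchy–Schwarz inequality, using $M_{x\cdot}\ge A_x+C_{x\cdot}$ and its column version. With sums over observed rows and columns, we get
$$H\le\sum_x\frac{(A_x/\lambda_X-C_{x\cdot}/\lambda)^2}{A_x+C_{x\cdot}}+\sum_y\frac{(B_y/\lambda_Y-C_{\cdot y}/\lambda)^2}{B_y+C_{\cdot y}}.$$
The term for row $x$ is $\lesssim\{(A_x/\lambda_X)^{1/2}-(C_{x\cdot}/\lambda)^{1/2}\}^2$. The two scaled counts have the same mean, so (A.1) bounds the expectation of this term by a constant. Thus $EH\lesssim k+l$.

Put $Z_x=\sum_yC_{xy}(e-e_1)$. Using (A.6) again,
$$\left|\sum_{x,y}M_{xy}u_x(e-e_1)\right|\lesssim\left|\sum_xu_xZ_x\right|+H\lesssim\sum_{x:\,C_{x\cdot}>0}\frac{Z_x^2}{C_{x\cdot}}+H.$$
Given the values of $X$, each $Z_x$ is a sum of $C_{x\cdot}$ independent, bounded, centred variables. The right side therefore has expectation $\lesssim k+l$. The term in $v_y$ is symmetric, and (A.7) gives the required bound.

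*Lower bound.* Taking $X$ constant and $Y$ binary gives $R\gtrsim n^{-1/2}$, by the usual two-point bound for a binomial proportion. It is therefore enough to prove
$$R\ge c\min\left\{1,\frac{k\vee l}n,\sqrt{\frac{k\wedge l}n}\right\}-c'n^{-1/2}, \tag{A.8}$$
with positive $c,c'$ depending only on $\eta$. We assume $k\ge l$ and construct a table on which each of the two marginals has an error of this size. Interchanging $X$ and $Y$ then covers $k<l$.

For a sufficiently large constant $d_0=d_0(\eta)\ge1$, let
$$L=\min\{\lfloor l/3\rfloor,\lfloor N/(2d_0)\rfloor\},\qquad J=\min\{\lfloor k/3\rfloor,n\}.$$
If $L=0$, then $l=2$ or $N$ is bounded, and (A.8) is trivial. Otherwise, give probability $1/(2L)$ to each diagonal cell $(j,j)$, $j\in S=\{1,\dots,L\}$. Put the remaining probability in one further column, labelled 0, using $J+1$ further rows. Of these, $J$ *light* rows have probability $1/(4n)$ each, and the last takes the remainder. The table has at most $k$ rows and $l$ columns. Let $T_j=A_j+B_j+C_{jj}$, whose mean is $d=N/(2L)\ge d_0$.

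First we bound the diagonal columns. If $s_j<\tau$, then row $j$ has no mass outside $(j,j)$ by (A.2), and (A.3) gives $M_{\cdot j}\ge T_j$. If $s_j=\tau$, then
$$(1-\tau)M_{\cdot j}=B_j+(1-s_j-t_j)M_{\cdot j}\ge B_j+C_{jj}.$$
In both cases $M_{\cdot j}\ge GB_j$. Therefore, whenever $G\ge G_0>0$,
$$M_{\cdot j}\ge T_j^*:=T_j+(G_0B_j-T_j)_+-\{T_j-G_0(B_j+C_{jj})\}_+. \tag{A.9}$$

Next we choose $G_0$. The variable $W=B_j/\lambda_Y-T_j$ is a linear combination of three independent binomials. It satisfies $EW=0$, $EW^2\ge\lambda d/2$ and $EW^4\lesssim d^2$. By Hölder's inequality,
$$EW_+=\tfrac12E|W|\ge\frac{(EW^2)^{3/2}}{2(EW^4)^{1/2}}\ge3\delta\sqrt d$$
for some $\delta=\delta(\eta)\in(0,1)$ not depending on $d_0$. Set $G_0=(1-\delta/\sqrt d)/\lambda_Y$. Since $EB_j=\lambda_Yd$, we have $E(G_0B_j-T_j)_+\ge2\delta\sqrt d$.

For large $d_0$, the variable $V=G_0(B_j+C_{jj})-T_j$ has mean $\mu\ge\eta d/2$ and variance $\lesssim d$. As $(-V)_+\le(V-\mu)^2/(4\mu)$, we have $E(-V)_+\lesssim1$. Enlarging $d_0$ if necessary, we obtain
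$$E\sum_{j=1}^LT_j^*\ge N/2+\delta L\sqrt d. \tag{A.10}$$

When $G<G_0$, we use column 0 instead. Let $F$ be the number of light rows containing an unpaired observation but no pair. By (A.4),
$$M_{\cdot0}\le\max\left\{G_0B_0,\ N-\sum_{j=1}^LT_j-F\right\}.$$
Thus, whatever the value of $G$,
$$N\hat P_Y(S)\ge\min\left\{\sum_jT_j^*,\ \ N-G_0B_0,\ \ \sum_jT_j+F\right\}. \tag{A.11}$$
The second variable on the right has mean $N/2+\delta L\sqrt d$. The third has mean $N/2+EF$, where
$$EF=J\left\{1-\left(1-\frac1{4n}\right)^{n_X}\right\}\left(1-\frac1{4n}\right)^n\gtrsim J.$$
Changing one record changes each of the three variables by $\lesssim1$, so each has variance $\lesssim n$. Since $L\sqrt d=(NL/2)^{1/2}$, (A.10) and (A.11) give
$$E\hat P_Y(S)-\tfrac12\ge c\min\{J,(NL)^{1/2}\}/N-c'n^{-1/2}.$$
This proves (A.8) for the $Y$ marginal.

Finally, a cell with exactly one coordinate in $S$ contains no pair. By (2.2) and (A.2),
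$$\tau\hat P_X(S)+(1-\tau)\hat P_Y(S)=\frac1N\sum_{j=1}^LT_j.$$
The right side has mean $1/2$ and variance $1/(4N)$. Since $\eta\le\tau\le1-\eta$, the same lower bound, with different constants, holds for $E|\hat P_X(S)-1/2|$. □

**Proof of Theorem 4.** *Sufficiency.* Under (b), $\kappa\to0$ by dominated convergence, so Lemma 3 applies. Case (a) is symmetric.

Assume (c), with $P(X\in\mathcal A_X)<1$. The non-atomic observations of each variable are almost surely distinct. Let $n_X'$ and $n_Y'$ count the unpaired ones, and put $\tau'=n_X'/(n_X'+n_Y')$. Then $\tau'\to\lambda_X/(\lambda_X+\lambda_Y)$, so $\lambda_X<\tau'<1-\lambda_Y$ with probability tending to one. On this event, define a solution as follows.

- On atomic rows and columns, take $\tilde s=\lambda_X$ and $\tilde t=\lambda_Y$. On $\mathcal A_X\times\mathcal A_Y$, take $\tilde M_{xy}=C_{xy}/\lambda$.
- Give each non-atomic pair mass 1, with $\tilde s=\tilde t=0$ on its row and column.
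- On unpaired non-atomic rows and columns, take $\tilde s=\tau'$ and $\tilde t=1-\tau'$. Give each of their intersections mass $(n_X'+n_Y')/(n_X'n_Y')$.

All other cells have mass zero. The counts for this solution differ from the data only at atoms, where $\tilde A_x=\lambda_XC_{x\cdot}/\lambda$ and $\tilde B_y=\lambda_YC_{\cdot y}/\lambda$. By (A.1) and dominated convergence, $D=o_P(n)$.

In every row, either $\tilde s_x\ge\lambda_X$, or $1-\tilde s_x-\tilde t_y\ge\lambda_X$ for all $y$. Columns are similar. Since $|\tilde M|\le2N$, Lemma 2 shows that the marginals of $M/N$ and $\tilde M/N$ differ by $o_P(1)$ in total variation. The latter are consistent by the law of large numbers.

*Necessity.* Suppose both marginals are weakly consistent. By (2.3), $M_{\cdot y}\le(B_y+C_{\cdot y})/\lambda_Y$. Hence $E\int|\phi|\,d\hat P_Y\lesssim\int|\phi|\,dP_Y$ for every measurable $\phi$, and likewise for $X$. Approximating indicators in $L_1$ by bounded continuous functions shows that both estimators are consistent on each Borel set.

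Suppose also that (a), (b) and (c) all fail. By symmetry, we may assume that some atom $x$ has
$$\epsilon=P(X=x,\ Y\notin\mathcal A_Y)>0.$$
Consistency and (2.2) give $s_x\to\lambda_X$, and $t_y\to\lambda_Y$ for each $y\in\mathcal A_Y$. Hence $M_{xy}/N\to P\{(x,y)\}$ for every such $y$. The atoms of $Y$ outside a large finite set have small total estimated mass, by consistency of $\hat P_Y$. It follows that $\hat P(\{x\}\times\mathcal A_Y)\to P(\{x\}\times\mathcal A_Y)$, and so
$$\hat P(\{x\}\times\mathcal A_Y^c)\to\epsilon.$$

A pair in $\{x\}\times\mathcal A_Y^c$ is almost surely alone in its column, so its $M$-mass is $1/(1-s_x)$. The total $\hat P$-mass of these pairs tends to $\lambda\epsilon/(1-\lambda_X)<\epsilon$. With probability tending to one, row $x$ therefore has mass in a cell containing no pair. By (A.2), $\tau\to\lambda_X$.

Each unpaired non-atomic row has $M$-mass at least $1/\tau$, and each paired one has $M$-mass at least 1. Consequently,
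$$\hat P_X(\mathcal A_X^c)\ge(1+\lambda)P_X(\mathcal A_X^c)-o_P(1).$$
Since (a) fails, this contradicts consistency. □

**Proof of Theorem 5.** (i) For continuous $\phi$ and $\gamma\ge1$, put
$$H_n(\phi,\gamma)=\frac1N\sum_y\phi(y)\max\{B_y+C_{\cdot y},\,\gamma B_y\},$$
where $y$ ranges over the centres. By Corollary 1, $\int\phi\,d\hat P_Y=H_n(\phi,G)$.

For fixed $\gamma$, changing one record changes $H_n$ by $O(1/N)$, so its variance tends to zero. The counts $C_{\cdot y}$ and $B_y$ are independent binomials. Their means differ from $\lambda\nu f(y)$ and $\lambda_Y\nu f(y)$ by $o(1)$, uniformly in $y$, and their second moments are uniformly bounded. Poisson approximation and convergence of Riemann sums give
$$H_n(\phi,\gamma)\to H(\phi,\gamma):=\frac1\nu\int\phi(y)\Psi(\nu f(y),\gamma)\,dy$$
in probability.

The function $H(1,\cdot)$ is continuous and unbounded, and $H(1,1)=\lambda+\lambda_Y<1$. It is strictly increasing on $[1,\infty)$, because the event $\{U=0,V=1\}$ has positive probability when $d>0$. This determines $G^*$. Since $H_n(1,\cdot)$ is nondecreasing and $H_n(1,G)=1$, we have $G\to G^*$ in probability. Finally, $H_n(\phi,\cdot)$ is Lipschitz with constant $\sup|\phi|$, which proves (i).

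(ii) The function $\psi(u,v)=\max(u+v,G^*v)$ is convex and positively homogeneous. Fix $d>0$ and $0<a<1$. Retain each point counted by $(U,V)$ independently with probability $a$. The resulting counts $(U',V')$ are Poisson, with $ad$ in place of $d$. By Jensen's inequality,
$$E\{\psi(U',V')\mid U,V\}\ge a\psi(U,V).$$
At $(U,V)=(1,1)$, the left side equals $a(1-a)(1+G^*)+a^2\max(2,G^*)$. The inequality is strict there, because $1+G^*>\max(2,G^*)$. Thus $\Psi(d,G^*)/d$ is strictly decreasing in $d$.

A nonconstant continuous density on the cube takes two different positive values, and $f^*/f$ cannot equal one at both. By continuity, $\int|f^*-f|>0$.

(iii) Let $\phi$ be continuous with compact support and $|\phi|\le1$. Uniform continuity gives $\int\phi\hat f_Y-\int\phi\,d\hat P_Y\to0$. Hence
$$\int|\hat f_Y-f|\ge\int\phi\,(f^*-f)-o_P(1).$$
Choosing $\phi$ to approximate the sign of $f^*-f$ proves the claim. □
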